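# Fixed Bases and Edges of Unknown Smoothness: An Exact Trade-Off

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider functions on $\mathbb R^d$, $d\ge2$, that are smooth except for a jump across a $C^\beta$ graph, where $\beta\in[1,2]$ is unknown. We ask how well a transform chosen in advance can represent them. The cost of an orthobasis or frame is the least exponent $\kappa(\beta)$ such that, on every Hölder ball, about $h^{-\kappa}$ of its analysis coefficients carry all but $h$ of the coefficient energy. For known $\beta$ the least possible cost is $(d-1)/\beta$.

We determine what can be achieved for all $\beta\in[1,2]$ at once. For every frame there is a single $\alpha\in[1/2,1]$ such that the tight frame of $\alpha$-curvelets costs no more, whatever $\beta$ is. We compute that cost in every dimension; in the plane it is $1/\beta+|\alpha-1/\beta|$. More generally, any library of $J$ fixed frames, with the best member selected for each function, is dominated by $J$ curvelet frames. It is therefore optimal for at most $J$ values of $\beta$. It follows that no keep-or-kill estimator in a fixed finite library of orthobases attains the minimax exponent over the whole scale.

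The proof rests on an uncertainty principle. A frame that is sparse for a suitable random rough edge must be spatially concentrated, and concentrated elements cannot cover a smoother edge cheaply.

**Key Words and Phrases.** Best Orthogonal Basis, Adaptation, Edges, Curvelets, Frames, Uncertainty Principle, Minimax Estimation.

## 1 Introduction

Donoho [5] showed that dyadic CART is a best-basis method in the sense of Coifman and Wickerhauser [3]. He used this to prove that it adapts to unknown anisotropic smoothness. Each of his smoothness classes has a best orthobasis, his library contains one for every class, and an oracle inequality [8] allows the data to choose. He also observed, citing Neumann and von Sachs [15], that the choice can be dispensed with, since one tensor wavelet basis serves all the classes at once.

This leaves a basic question about best-basis methods. Suppose that each class in a smoothness scale has its own optimal fixed transform. Is there always one transform for the whole scale, or does ignorance of the smoothness force us to select a transform from the data?

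Edges are the natural test. For planar $C^\beta$ edges, wavelets have the optimal exponent when $\beta=1$, curvelets [2] when $\beta=2$, and $\alpha$-curvelets with $\alpha=1/\beta$ in between [11]. Wedgelets [6] and bandlets [10], which descend from dyadic CART, handle the whole range without knowing $\beta$. We show that no fixed transform, and no finite list of them, can do the same, and we find exactly how much is lost.

### 1.1 The Result

Put $n=d-1$ and write $x=(x',x_d)$. Fix $g\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $[-1,2]^d$. The *edge classes* are

$$\mathcal E^\beta(C)=\{f_\gamma:\ \|\gamma\|_{C^\beta(\mathbb R^n)}\le C\},\qquad f_\gamma(x)=g(x)\,1_{\{x_d<\gamma(x')\}}.$$

For integer $\beta$, the $C^\beta$ norm requires the derivatives of order $\beta-1$ to be Lipschitz.

A *frame* is a sequence $\Phi=(\varphi_k)$ in real $L^2(\mathbb R^d)$ with $\sum_k\langle f,\varphi_k\rangle^2\asymp\|f\|^2$. Orthobases and Riesz bases are examples. We assume nothing about the shape, location or ordering of the $\varphi_k$. Let

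$$N(f,h;\Phi)=\min\Big\{\#S:\ \sum_{k\notin S}\langle f,\varphi_k\rangle^2\le h\Big\}.$$

In an orthobasis this is the number of terms needed for squared error $h$. A *library* $\mathcal L$ is a finite set of frames. Its *cost* $\kappa(\mathcal L,\beta)$ is the infimum of the $\kappa\ge0$ such that, for every $C$,

$$\sup_{f\in\mathcal E^\beta(C)}\ \min_{\Phi\in\mathcal L}N(f,h;\Phi)=O(h^{-\kappa}),\qquad h\to0.\tag{1.1}$$

For one orthobasis, cost $\kappa$ corresponds to an $m$-term squared error of about $m^{-1/\kappa}$, and to the critical exponent $2\kappa/(1+\kappa)$ of [5, Section 8.2].

Define

$$\kappa_\alpha(\beta)=\max\Big\{n\alpha,\ \frac n\beta+p(\beta)\Big(\frac1\beta-\alpha\Big)\Big\},\qquad p(\beta)=\min(n,\ \beta d-n).\tag{1.2}$$

Since $p(\beta)\ge1$, we have $\kappa_\alpha(\beta)\ge n/\beta$, with equality only at $\alpha=1/\beta$.

**Theorem 1.1** *Let $d\ge2$, and let $\mathcal L$ be any library of $J$ frames. There exist $\alpha_1,\dots,\alpha_J\in[1/2,1]$ such that*

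$$\kappa(\mathcal L,\beta)\ \ge\ \min_{j\le J}\kappa_{\alpha_j}(\beta)\qquad\text{for all }1\le\beta\le2.\tag{1.3}$$

*Conversely, for any $\alpha_1,\dots,\alpha_J\in[1/2,1]$, the library of the tight frames $\Phi_{\alpha_j}$ of Section 2 gives equality in (1.3) for all $1\le\beta\le2$.*

In the plane, $\kappa_\alpha(\beta)=1/\beta+|\alpha-1/\beta|$. For $d\ge3$ the trade-off changes form at $\beta=2-2/d$.

**Corollary 1.2** *A library of $J$ frames has the optimal cost $n/\beta$ for at most $J$ values of $\beta\in[1,2]$. If $d=2$, then*

$$\min_{\#\mathcal L=J}\ \sup_{1\le\beta\le2}\big(\kappa(\mathcal L,\beta)-1/\beta\big)=\frac1{4J},$$

*and every single frame satisfies $\kappa(\Phi,\beta)+\kappa(\Phi,\beta')\ge2/\beta$ for $1\le\beta\le\beta'\le2$.*

For example, a planar frame with the curvelet exponent $m^{-2}$ on $C^2$ edges can do no better than $m^{-2/3}$ on Lipschitz edges, where ordinary wavelets give $m^{-1}$.

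### 1.2 An Implication

Suppose we observe $dY=f\,dx+\sigma\,dW$, with $W$ a Gaussian white noise. On the edge classes the minimax risk has exponent $r^*(\beta)=\beta/(\beta+n)$ in $\sigma^2$ [13].

Let $\mathcal L$ consist of orthobases. A *keep-or-kill estimator* selects a basis in $\mathcal L$ and a finite set of indices, both by arbitrary measurable rules. It retains the empirical coefficients on that set and discards the others. Hard thresholding, block rules and tree pruning all have this form.

**Theorem 1.3** *Let $\mathcal L$ be a library of $J$ orthobases, not depending on $\sigma$, and let $\alpha_1,\dots,\alpha_J$ be as in (1.3). Let $1\le\beta\le2$. If a keep-or-kill estimator has maximum risk $O(\sigma^{2r})$ over $\mathcal E^\beta(C)$ for every $C$, then*

$$r\le\frac1{1+\min_j\kappa_{\alpha_j}(\beta)}.$$

*The right side is strictly less than $r^*(\beta)$ for all but at most $J$ values of $\beta$.*

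### 1.3 Plan of the Paper

Section 2 defines $\Phi_\alpha$ and bounds its cost. Section 3 constructs a random $C^\beta$ edge. Section 4 cuts the elements of an arbitrary frame into pieces, and assigns the pieces a weight that does not depend on $\beta$. Section 5 proves the uncertainty principle. Sections 6 and 7 prove the main results, and Section 8 discusses their scope and earlier work. Technical lemmas are proved in the Appendix.

We write $X\lesssim Y$ for an inequality up to a constant independent of $h$.

## 2 The $\alpha$-Curvelet Frames

At accuracy $h$, a $C^\beta$ edge looks like a mosaic of $h^{-n/\beta}$ plates of diameter $h^{1/\beta}$ and thickness $h$. An atom of $\Phi_\alpha$ with that thickness has diameter $h^\alpha$. If the atoms are smaller than the plates, many are needed to cover each plate. If they are larger, each plate excites atoms of many orientations. These two effects produce the two terms of (1.2).

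### 2.1 Definition

Fix $\alpha\in[1/2,1]$. For each scale $r=2,4,8,\dots$ take a maximal $r^{\alpha-1}/8$-separated set of unit vectors $u$, identifying $u$ with $-u$. Angles below are angles between lines. The usual partition of unity, as in [2, 11], gives smooth even windows $W_{r,u}\ge0$ supported in

$$\{r/2\le|\xi|\le2r,\ \ \angle(\xi,u)\le r^{\alpha-1}/4\}.$$

Each derivative along $u$ contributes a factor $O(r^{-1})$, and each derivative across $u$ a factor $O(r^{-\alpha})$. Together with one window at scale $r=1$, supported in $|\xi|\le2$, their squares sum to $1$.

The support of $W_{r,u}$ lies in a centered box with side $4r$ along $u$ and sides $4r^\alpha$ across. Let $V$ be its volume. For $z$ in the lattice with the reciprocal spacings, put

$$\hat\varphi_{r,u,z}(\xi)=V^{-1/2}W_{r,u}(\xi)e^{-2\pi iz\cdot\xi}.$$

Fourier series on the boxes show that these atoms form a frame $\Phi_\alpha$ with $\sum\langle f,\varphi\rangle^2=\|f\|^2$. For every $K$,

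$$|\varphi_{r,u,z}(x)|\le C_K\,r^{(1+\alpha n)/2}\big(1+r|u\cdot(x-z)|+r^\alpha|x-z|\big)^{-K}.\tag{2.1}$$

### 2.2 Upper Bound on the Cost

Let $1\le\beta\le1/\alpha$ and $\|\gamma\|_{C^\beta}\le C$. Fix a small $\delta>0$ and set $A=h^{-\delta}$. For a scale $A\le r\le1/h$ put

$$a=(h/r)^{1/(2\beta)},\qquad\text{so that}\quad a\le r^{-1/\beta}\le r^{-\alpha}.$$

Let $\gamma_a$ be $\gamma$ smoothed by an even mollifier of width $a$. It is bounded in $C^\beta$, satisfies $|\gamma-\gamma_a|\lesssim a^\beta$, and has derivatives of order $m\ge2$ of size $O(a^{\beta-m})$.

Cover the projection of $\operatorname{supp}g$ on $\mathbb R^n$ by $O(a^{-n})$ grid cubes $I$ of side $a$. Let $P_I$ be the point of the graph of $\gamma_a$ above the center of $I$, and $\nu_I$ the unit normal there. Call an atom of scale $r$ *active* if, for some $I$,

$$\angle(u,\nu_I)\le\frac A{ar},\qquad|u\cdot(z-P_I)|\le\frac{A^2}r,\qquad|z-P_I|\le\frac{A^2}{r^\alpha}.\tag{2.2}$$

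**Lemma 2.1** *The inactive atoms of scale $r$ satisfy $|\langle f_{\gamma_a},\varphi_{r,u,z}\rangle|=O(h^K)$ for every $K$, uniformly in $r,u,z$ and $\gamma$.*

**Theorem 2.2** *For $1/2\le\alpha\le1$ and $1\le\beta\le2$, we have $\kappa(\Phi_\alpha,\beta)\le\kappa_\alpha(\beta)$.*

**Proof.** The classes are nested, and $\kappa_\alpha$ is constant for $\beta\ge1/\alpha$. So assume $\beta\le1/\alpha$. Keep the active atoms, and also the $A^{O(1)}$ atoms with $r<A$ and $|z|\le A$.

*The discarded energy.* Since $\|f_\gamma(\cdot+y)-f_\gamma\|^2\lesssim|y|$, the scales $r>1/h$ contribute $O(h)$. By (2.1), so do the atoms with $r\le1/h$ and $|z|>A$.

The remaining discarded atoms are inactive, and their number is polynomial in $1/h$. By Lemma 2.1 they carry energy $O(h)$ for $f_{\gamma_a}$. The difference $D=f_\gamma-f_{\gamma_a}$ has bounded support and satisfies $\int|D|\,dx_d\lesssim a^\beta$. Plancherel's theorem in $x'$ gives

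$$\int_{|\xi_d|\le2r}|\hat D|^2\lesssim ra^{2\beta}=h.$$

Summing over scales, the discarded energy is $O(h\log(1/h))$.

*First count.* We omit factors $A^{O(1)}$. Each cube $I$ activates $(ar^\alpha)^{-n}$ directions, and one position for each direction. So the number of active atoms of scale $r$ is at most

$$a^{-2n}r^{-\alpha n}=h^{-n/\beta}r^{n(1/\beta-\alpha)}\le h^{-n/\beta-n(1/\beta-\alpha)}.\tag{2.3}$$

*Second count.* Sort the cubes into $O(r^{\alpha n})$ groups of diameter $O(r^{-\alpha})$. Within a group the normals vary by $O(r^{-\alpha(\beta-1)})$. Put $B=(ar^\alpha)^{-1}+r^{1-\alpha\beta}\ge1$.

The directions activated by a group lie in a cap of radius $Br^{\alpha-1}$, so there are $B^n$ of them. For each such $u$, the numbers $u\cdot P_I$ vary over the group by $r^{-\alpha}\cdot Br^{\alpha-1}=B/r$, so there are $B$ positions. The total is

$$r^{\alpha n}B^d\lesssim(r/h)^{d/(2\beta)}r^{-\alpha}+r^{d-\alpha(\beta d-n)}.$$

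Both terms are nondecreasing in $r$. At $r=1/h$, their exponents in $1/h$ are

$$\frac n\beta+\Big(\frac1\beta-\alpha\Big)\qquad\text{and}\qquad\frac n\beta+(\beta d-n)\Big(\frac1\beta-\alpha\Big).\tag{2.4}$$

The second is at least the first. The better of (2.3) and (2.4) is $\kappa_\alpha(\beta)$. Sum over scales and let $\delta\to0$. $\square$

## 3 A Random Edge

We turn to the lower bound. In Sections 3–5 we fix a library $\mathcal L$ of $J$ frames and write $\kappa(\beta)=\kappa(\mathcal L,\beta)$. We also fix a finite set $\mathfrak B$ of nonintegers $\beta>1$ with $\kappa(\beta)<\infty$. A small dyadic number $\rho\le\min(1/4,1/(2n))$ will be chosen in Section 4, and then $h\to0$.

### 3.1 The Surface

*Windows.* A window is a dyadic cube $U\subset[0,1]^n$ of side $\rho$ whose lower corner lies in $4\rho\mathbb Z^n$. The windows have total measure $4^{-n}$.

*Columns.* For $\beta\in\mathfrak B$, let $a=a_\beta$ now be the least power of $2$ with $a^\beta\ge h$. A column is a dyadic cube $I$ of side $a$ inside a window. Note that $h/a\to0$.

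Let $\chi$ be smooth, equal to $1$ on $[-\frac12,\frac12]^n$ and supported in $(-1,1)^n$. For a cube $Q$ with center $c_Q$ and side $\ell_Q$, put $\chi_Q(x')=\chi((x'-c_Q)/\ell_Q)$. Attach to the dyadic cubes independent vectors $(t_Q,u_Q)$, uniform on $[-3,3]\times[-3,3]^n$. Define $\Gamma=\Gamma_0+\Gamma_1$ by

$$\Gamma_0=\sum_U\chi_U\cdot\big(t_U+u_U\cdot(x'-c_U)\big),$$

$$\Gamma_1=\sum_Q\chi_Q\cdot\big(\ell_Q^\beta t_Q+\ell_Q^{\beta-1}u_Q\cdot(x'-c_Q)\big).$$

The second sum runs over the proper dyadic subcubes of windows with $\ell_Q\ge a$.

The terms of side $\ell$ have bounded overlap, and their derivatives of order $m$ are $O(\ell^{\beta-m})$. As $\beta$ is not an integer, summing geometric series bounds $\|\Gamma_1\|_{C^\beta}$ independently of $h$. Also $|\Gamma_1|+|\nabla\Gamma_1|=O(\rho^{\beta-1})$. We take $\rho$ small enough that this is at most $1$ for every $\beta\in\mathfrak B$.

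### 3.2 Two Images and a Test Function

For each column let $\zeta_I$ be a rescaled copy of a fixed smooth bump. It has values in $[0,1]$, is supported in $I$, and equals $1$ on the concentric cube of side $a/2$. With independent fair bits $\eta_I,\eta_I'\in\{0,1\}$, put

$$\gamma=\Gamma+h\sum_I\eta_I\zeta_I,\qquad\gamma'=\Gamma+h\sum_I\eta'_I\zeta_I.$$

Then $f_\gamma,f_{\gamma'}\in\mathcal E^\beta(C)$ for a constant $C=C(\rho,\mathfrak B)$. With $\epsilon_I=\eta_I-\eta_I'$, their difference is

$$F=f_\gamma-f_{\gamma'}=g\sum_I\epsilon_I\,1_{\{0\le x_d-\Gamma(x')<h\zeta_I(x')\}}.$$

The $\epsilon_I$ are independent and symmetric, and $E\epsilon_I^2=1/2$.

The *core* of a column is the concentric cube of side $a/4$. Let $G$ be the set of points that lie in a core for every $\beta\in\mathfrak B$. A core is a union of dyadic cubes of side $a/8$, and for small $h$ the numbers $a_\beta$ differ by factors of at least $8$. Hence

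$$|G|=4^{-n(1+\#\mathfrak B)}.\tag{3.1}$$

Fix a nonzero real $\psi\in C_c^\infty(\mathbb R)$ whose moments of orders $0,\dots,d-1$ vanish. Fix also a smooth probability density $\omega$ supported in $[-1,1]^n$. Our test function is

$$w=\sum_I\epsilon_I\,\omega(\nabla\Gamma(c_I))\,\psi_I,\qquad\psi_I(x)=1_{I\cap G}(x')\,\psi\Big(\frac{x_d-\Gamma(x')}h\Big).$$

Write $F_U,w_U$ for the restrictions of $F,w$ to $U\times\mathbb R$. The pairs $(F_U,w_U)$ are independent across windows.

For $v\in L^2(\mathbb R^d)$ and $D\subset\mathbb R^n$, let $\mu_v(D)=\int_{D\times\mathbb R}v^2$. Put

$$s=\beta+n(\beta-1)=\beta d-n.$$

This exponent measures how quickly the surface forgets its height and slope. Over a distance $\ell$ they spread over a set of volume $\ell^s$.

**Lemma 3.1** *For all $v\in L^2$ and all columns $I,I'$,*

$$E\langle v,\psi_I\rangle^2\le C_0\,h^{d+1}\mu_v(I),\tag{3.2}$$

$$E\big[\langle v,\psi_I\rangle^2\langle v,\psi_{I'}\rangle^2\big]\lesssim h^{d+2}a^n\,\frac{\mu_v(I)\,\mu_v(I')}{(1+|c_I-c_{I'}|/a)^s}.\tag{3.3}$$

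*The constant $C_0$ depends only on $d$ and $\psi$.*

Averaging first over the $\epsilon_I$, we deduce, with constants independent of $\rho$,

$$E\langle v,w_U\rangle^2\lesssim h^{d+1}\mu_v(U),\qquad E\langle v,w\rangle^2\lesssim h^{d+1}\|v\|^2.\tag{3.4}$$

### 3.3 The Frame That Serves $\beta$

Let $\Lambda=\log(1/h)$. The *best frame* for an image $f$ is the first member of $\mathcal L$ that minimizes $N(f,h/\Lambda;\Phi)$. Let $M_\beta$ be one plus the supremum of this minimum over $\mathcal E^\beta(C)$. By (1.1),

$$M_\beta\le h^{-\kappa(\beta)-o(1)}.\tag{3.5}$$

Some frame is best for $f_\gamma$ with probability at least $1/J$. Select one, and say that it *serves* $\beta$. Given $\Gamma$, the two images are independent and identically distributed. By Jensen's inequality, the serving frame is best for both images with probability at least $1/J^2$.

There are finitely many maps from $\mathfrak B$ to $\mathcal L$. From now on, $h\to0$ along a sequence on which the serving frames do not change.

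## 4 Cutting a Frame into Pieces

For $0\le\zeta\le1$ and $y\in\mathbb R^d$ define

$$H_\zeta(y)=\int_0^\zeta\!\!\int\omega(u)\,\psi(z+y_d-u\cdot y')\,du\,dz,\qquad H=H_1.$$

**Lemma 4.1** *The function $H$ is continuous and not identically zero. Moreover $|H_\zeta(y)|\lesssim(1+|y|)^{-d-1}$, uniformly in $\zeta$.*

Let $\Phi=(\varphi_k)\in\mathcal L$, and let $(\tilde\varphi_k)$ be its canonical dual frame, so that $f=\sum\langle f,\varphi_k\rangle\tilde\varphi_k$. We filter the dual elements at resolution $h$ and restrict them to the unit cube:

$$v_k(y)=1_{[0,1]^d}(y)\int h^{-d}H\Big(\frac{y-x}h\Big)\tilde\varphi_k(x)\,dx.$$

Young's inequality and the upper frame bound give

$$\|v_k\|\lesssim1,\qquad\sum_kv_k(y)^2\lesssim h^{-d}\,1_{[0,1]^d}(y).\tag{4.1}$$

A *cut* is a nonrandom sequence $\Omega=(\Omega_k)$ of measurable subsets of $\mathbb R^n$, which may depend on $h$. Put $v_k^\Omega(y)=1_{\Omega_k}(y')v_k(y)$ and

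$$T_\Omega f=\sum_k\langle f,\varphi_k\rangle v_k^\Omega.$$

By (4.1), this operator has a kernel $T_\Omega(y,x)$ satisfying

$$\int T_\Omega(y,x)^2\,dx\lesssim h^{-d}\,1_{[0,1]^d}(y).\tag{4.2}$$

With $c_*=1/(2\cdot6^d)$, define the *weight* of the cut by

$$\tau(\Omega)=c_*\iint T_\Omega(y,x)\,1_G(y')\,H\Big(\frac{y-x}h\Big)\,dx\,dy.$$

The same weight will be used for every $\beta\in\mathfrak B$. Let $\Omega^c$ be the complementary cut. For $y\in[0,1]^d$ the kernel of $T_\Omega+T_{\Omega^c}$ is $h^{-d}H((y-x)/h)$. Therefore

$$\tau(\Omega)+\tau(\Omega^c)=\tau_0,\qquad\tau_0=c_*|G|\,\|H\|^2>0.\tag{4.3}$$

By (3.1), $\tau_0$ depends on neither $h$ nor $\rho$.

The next lemma says that a random edge of any smoothness in $\mathfrak B$ measures this weight accurately.

**Lemma 4.2** *Let $\beta\in\mathfrak B$ and $X_\Omega=h^{-1}\langle T_\Omega F,w\rangle$. Uniformly over cuts,*

$$E\big(X_\Omega-\tau(\Omega)\big)^2\le C_1\rho^n+o(1),\qquad h\to0,$$

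*where $C_1$ does not depend on $\rho$.*

We now fix $\rho$ so small that, in addition to the earlier requirements, $64\,C_1\rho^n\le\tau_0^2/J^2$.

**Lemma 4.3** *Suppose that $\Phi$ serves $\beta$, and let $w$ be the test function for $\beta$. If*

$$E\sup_{\#S\le2M_\beta}\ \sum_{k\in S}\langle v_k^\Omega,w\rangle^2=o(h),\tag{4.4}$$

*then $|\tau(\Omega)|\le\tau_0/3$ for all small $h$.*

**Proof.** Write $Z_k=\langle v_k^\Omega,w\rangle$. By (3.4) and (4.1), $E\sum_kZ_k^2\lesssim h$.

Let $\mathcal A$ be the event that $\Phi$ is best for both images. On $\mathcal A$ there is a set $S$ with $\#S\le2M_\beta$ and $\sum_{k\notin S}\langle F,\varphi_k\rangle^2\le4h/\Lambda$. Also $\sum_k\langle F,\varphi_k\rangle^2\lesssim\|F\|^2\lesssim h$. So on $\mathcal A$, by Cauchy–Schwarz,

$$|X_\Omega|\lesssim\Big(\frac1h\sum_{k\in S}Z_k^2\Big)^{1/2}+\Big(\frac1{h\Lambda}\sum_kZ_k^2\Big)^{1/2}.$$

It follows that $P(\mathcal A,\ |X_\Omega|>\tau_0/12)\to0$.

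By Lemma 4.2 and Chebyshev's inequality,

$$P\big(|X_\Omega-\tau(\Omega)|>\tau_0/4\big)\le1/(4J^2)+o(1).$$

Since $P(\mathcal A)\ge1/J^2$, for small $h$ some outcome has both $|X_\Omega|\le\tau_0/12$ and $|X_\Omega-\tau(\Omega)|\le\tau_0/4$. $\square$

## 5 An Uncertainty Principle

We now split each $v_k$ into a concentrated part and a diffuse part. The concentrated parts occupy too little area to represent any edge cheaply. The diffuse parts correlate too weakly with a rough edge to represent it cheaply.

Fix $\beta\in\mathfrak B$ and $\lambda>0$, and put

$$q=\max(1,n/s)=n/p(\beta).$$

Let $D(c,\ell)\subset\mathbb R^n$ be the ball of radius $\ell$ about $c$ in the sup norm. Call a column $I$ *heavy for $k$* if

$$\mu_{v_k}(D(c_I,\ell))>\lambda(\ell/a)^s\qquad\text{for some }\ell\ge a,\tag{5.1}$$

and *light* otherwise. Let $\Omega_k$ be the union of the columns that are heavy for $k$.

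**Lemma 5.1** *With $w$ the test function for $\beta$, and with constants independent of $k$ and $\lambda$,*

$$|\Omega_k|\lesssim a^n\lambda^{-q},\tag{5.2}$$

$$\sum_kE\langle v_k^{\Omega^c},w\rangle^4\lesssim h^2a^n\lambda\Lambda.\tag{5.3}$$

**Proof.** Each heavy column lies in a ball satisfying (5.1). By the Vitali lemma there are disjoint such balls, of radii $\ell_i\ge a$, whose triples cover $\Omega_k$. Disjointness and (4.1) give $\sum_i(\ell_i/a)^s\lesssim1/\lambda$. Moreover,

$$\sum_i(\ell_i/a)^n\le\Big(\sum_i(\ell_i/a)^s\Big)^q.$$

For $n\le s$ this holds because $\ell_i\ge a$. For $n>s$ it is the monotonicity of $\ell^p$ norms. This proves (5.2).

If $I$ is light for $k$, summing over dyadic annuli around $c_I$ gives

$$\sum_{I'}\frac{\mu_{v_k}(I')}{(1+|c_I-c_{I'}|/a)^s}\lesssim\lambda\Lambda.$$

Average over the $\epsilon_I$, and then apply (3.3):

$$E\langle v_k^{\Omega^c},w\rangle^4\lesssim E\Big(\sum_{I\text{ light}}\langle v_k,\psi_I\rangle^2\Big)^2\lesssim h^{d+2}a^n\lambda\Lambda\,\|v_k\|^2.$$

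Since $\sum_k\|v_k\|^2\lesssim h^{-d}$, this proves (5.3). $\square$

**Theorem 5.2** *If one frame serves both $\beta$ and $\beta'$ in $\mathfrak B$, where $\beta'=\beta$ is allowed, then*

$$\Big(\kappa(\beta')-\frac n\beta\Big)+\frac n{p(\beta)}\Big(\kappa(\beta)-\frac n\beta\Big)\ge0.\tag{5.4}$$

**Proof.** Form the cut $\Omega$ above from the columns for $\beta$, with $\lambda=1/(M_\beta a^n\Lambda^2)$. By Cauchy–Schwarz and (5.3),

$$E\sup_{\#S\le2M_\beta}\sum_{k\in S}\langle v_k^{\Omega^c},w\rangle^2\lesssim\big(M_\beta h^2a^n\lambda\Lambda\big)^{1/2}=h\Lambda^{-1/2}.$$

Lemma 4.3 gives $|\tau(\Omega^c)|\le\tau_0/3$.

Now let $w'$ be the test function for $\beta'$. On each vertical line, $\int(w')^2dx_d\lesssim h$. Hence $\langle v_k^\Omega,w'\rangle^2\lesssim h|\Omega_k|$, and (5.2) gives

$$\sup_{\#S\le2M_{\beta'}}\sum_{k\in S}\langle v_k^\Omega,w'\rangle^2\lesssim h\cdot M_{\beta'}a^n\,\big(M_\beta a^n\Lambda^2\big)^q.$$

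Suppose that (5.4) fails. By (3.5) and $a\asymp h^{1/\beta}$, the right side is $o(h)$. Lemma 4.3, applied to $\beta'$, then gives $|\tau(\Omega)|\le\tau_0/3$. The two bounds contradict (4.3). $\square$

## 6 The Exact Trade-Off

**Proof of Theorem 1.1.** We use (1.2) for all $\beta\ge1$ and $\alpha\in[0,1]$.

Take $\mathfrak B$ as in Section 3, and let $\mathfrak B_j$ be the set of its members served by the $j$-th frame. Put

$$\alpha_j=\min\big(\{1\}\cup\{\kappa(\beta')/n:\ \beta'\in\mathfrak B_j\}\big).$$

Let $\beta\in\mathfrak B_j$. Then $\kappa(\beta)\ge n\alpha_j$. If $\alpha_j<1$, apply Theorem 5.2 with the minimizing $\beta'$ to obtain

$$\kappa(\beta)\ge n/\beta+p(\beta)(1/\beta-\alpha_j).$$

If $\alpha_j=1$, the same inequality follows from $\kappa(\beta)\ge n$. Thus

$$\kappa(\beta)\ge\min_j\kappa_{\alpha_j}(\beta)\tag{6.1}$$

for every $\beta\in\mathfrak B$.

For a given $\beta$, inequality (6.1) defines a closed set of points $(\alpha_j)\in[0,1]^J$. This set is the whole cube if $\kappa(\beta)=\infty$. We have shown that the sets belonging to noninteger $\beta>1$ have the finite intersection property. By compactness, one point $(\alpha_j)$ satisfies (6.1) for all of them.

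The function $\kappa$ is nonincreasing, and the right side of (6.1) is continuous. Letting $\beta$ decrease to $1$ and to $2$ extends (6.1) to these values. Finally, replace each $\alpha_j$ by $\max(\alpha_j,1/2)$. For $\beta\le2$ this does not increase $\kappa_{\alpha_j}(\beta)$. This proves (1.3).

For the converse we may assume that the given $\alpha_j$ are distinct. Let $\mathcal L=\{\Phi_{\alpha_1},\dots,\Phi_{\alpha_J}\}$. By (1.3) and Theorem 2.2 there are $\alpha_1',\dots,\alpha_J'$ with

$$\min_j\kappa_{\alpha'_j}(\beta)\le\kappa(\mathcal L,\beta)\le\min_j\kappa_{\alpha_j}(\beta),\qquad1\le\beta\le2.$$

At $\beta=1/\alpha_i$ the right side equals $n/\beta$, which forces some $\alpha_j'$ to equal $\alpha_i$. So the two lists coincide, and equality holds throughout. $\square$

**Proof of Corollary 1.2.** The first assertion holds because $\kappa_\alpha(\beta)=n/\beta$ only for $\beta=1/\alpha$.

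For $d=2$, the excess $\min_j\kappa_{\alpha_j}(\beta)-1/\beta$ is the distance from $1/\beta$ to $\{\alpha_j\}$. The least covering radius of $J$ points in $[1/2,1]$ is $1/(4J)$.

For one frame, add the inequalities $\kappa(\Phi,\beta)\ge2/\beta-\alpha$ and $\kappa(\Phi,\beta')\ge\alpha$. $\square$

## 7 Keep-or-Kill De-Noising

**Proof of Theorem 1.3.** In a given orthobasis $\Phi$, the empirical coefficients are $\theta_k+\sigma z_k$, with $z_k$ independent standard normal. The ideal keep-or-kill risk is

$$\mathcal R_\Phi=\sum_k\min(\theta_k^2,\sigma^2).$$

Whichever indices are kept in this basis, the loss is at least

$$L_\Phi=\sum_k\min(\theta_k^2,\sigma^2)\min(1,z_k^2).$$

This variable has mean $c\mathcal R_\Phi$, where $c=E\min(1,z_1^2)>0$, and variance at most $\sigma^2\mathcal R_\Phi$.

Let $\mathcal R=\min_{\Phi\in\mathcal L}\mathcal R_\Phi$. By Chebyshev's inequality, all the $L_\Phi$ are at least $c\mathcal R/2$, except with probability at most $4J\sigma^2/(c^2\mathcal R)$. Hence every keep-or-kill estimator satisfies

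$$E\|\hat f-f\|^2\ge c\mathcal R/2-2J\sigma^2/c.$$

It suffices to treat $0<r<1$. The hypothesis then gives $\mathcal R\le K\sigma^{2r}$ on $\mathcal E^\beta(C)$, for some $K=K(C)$. In the basis attaining $\mathcal R$, at most $K\sigma^{2r-2}$ coefficients exceed $\sigma$ in size, and the others have energy at most $K\sigma^{2r}$. Therefore $\kappa(\mathcal L,\beta)\le(1-r)/r$. Now apply (1.3). $\square$

In the other direction, $\mathcal R_\Phi\le h+\sigma^2N(f,h;\Phi)$ for any frame. So the ideal risk of the library $\{\Phi_{\alpha_j}\}$ attains every exponent below the bound of Theorem 1.3.

## 8 Discussion

### 8.1 Clarifications

Our results concern exponents, and say nothing about logarithmic factors. The cost (1.1) refers to all radii $C$, and the radius used in the lower bound depends on the library.

The lower bound covers orthobases and frames alike, while the systems shown to attain it are tight frames. In a redundant frame we count the analysis coefficients $\langle f,\varphi_k\rangle$, which are the quantities that thresholding acts on. We make no claim about sparse combinations found by searching a redundant dictionary. Such a search is itself a selection of the representation.

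The library is fixed as $h\to0$. The libraries of recursive partitioning methods grow with the resolution, so there is no conflict with [6, 10]. Corollary 1.2 shows that some growth is necessary. It does not say how much.

### 8.2 Extensions

The proof of Theorem 2.2 is unchanged if the image is rotated or translated, and its bound passes to sums of boundedly many images. So Theorem 1.1 also holds for the larger classes formed in this way.

A complex frame reduces to a real one by taking real and imaginary parts. A frame for a bounded domain containing $\operatorname{supp}g$ extends to $\mathbb R^d$ by adding a basis for the complement.

### 8.3 Important Related Work

*One class at a time.* The bound $\kappa\ge n/\beta$ comes from the hypercube method of Kashin [12] and Donoho [4, 7], and the bits $\eta_I$ of Section 3 are borrowed from it. In the plane the bound is attained by Candès and Donoho [2] for $\beta=2$, and by Grohs, Keiper, Kutyniok and Schäfer [11] for $1<\beta\le2$. Kutyniok, Lemvig and Lim [14] treat three dimensions. Our frames $\Phi_\alpha$ follow these constructions.

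*Mismatched scaling.* The closest earlier work is that of Schäfer [16]. He shows that planar $\alpha$-curvelets and related $\alpha$-molecules gain nothing, under thresholding, from edge smoothness beyond $1/\alpha$ when $1/2\le\alpha<1$. For those particular systems this is the first branch of (1.2). To our knowledge, the second branch and the trade-off for arbitrary frames and libraries are new. It is sometimes stated that parabolic curvelets serve the whole range $1\le\beta\le2$; see [10, Section 4.1]. For uniform coefficient decay, Theorem 1.1 shows that they do not, and that no other frame does.

*Methods.* The principle that two incoherent families cannot both be sparse goes back to Donoho and Stark [9], and the planar case of (5.4) has the form of their product inequality. The surface $\Gamma$ is designed to have a version of Berman's local nondeterminism [1]. The division into heavy and light columns is a standard device of geometric measure theory.

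## 9 Appendix: Proofs

### 9.1 Proof of Lemma 2.1

Let $\varphi=\varphi_{r,u,z}$ be inactive. On its spectrum, $|u\cdot\xi|\ge r/4$. Define $\varphi^{(m)}$ by dividing $\hat\varphi$ by $(2\pi iu\cdot\xi)^m$. Then $r^m\varphi^{(m)}$ has the same spectrum and also obeys (2.1).

Integrate by parts $K$ times in the direction $u$ over $\{x_d<\gamma_a(x')\}$. The remaining volume integral is $O(r^{-K})=O(h^{\delta K})$. Split the boundary terms by a smooth partition of unity subordinate to the doubled cubes $I$. This produces $O(a^{-n})$ integrals of the form

$$\int b_I(x')\,\varphi^{(m)}(x',\gamma_a(x'))\,dx',\qquad1\le m\le K,\tag{9.1}$$

where the derivatives of $b_I$ of order $l$ are $O(a^{-l})$. Since $K$ is arbitrary, it suffices to show that each integral is smaller than every power of $h$.

Suppose that the first condition of (2.2) fails for $I$. Let $c_I$ be the center of $I$, and put $e(x')=\gamma_a(x')-\gamma_a(c_I)-\nabla\gamma_a(c_I)\cdot(x'-c_I)$. For $|\xi|\le2r$, the derivatives of $\xi_de$ of order $l$ are $O(ra^{\beta-l})=O(a^{-l})$ on the support of $b_I$. We may therefore absorb $\exp(2\pi i\xi_de)$ into $b_I$. For every $K'$ this gives

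$$\Big|\int b_I(x')\exp\big(2\pi i(\xi'\cdot x'+\xi_d\gamma_a(x'))\big)\,dx'\Big|\lesssim\big(1+a|\xi'+\xi_d\nabla\gamma_a(c_I)|\big)^{-K'}.$$

Since $r^{\alpha-1}\le1/(ar)$, every $\xi$ in the spectrum has $\angle(\xi,\nu_I)\ge A/(2ar)$. Hence

$$a|\xi'+\xi_d\nabla\gamma_a(c_I)|\ge a|\xi|\sin\angle(\xi,\nu_I)\gtrsim A.$$

By Fourier inversion, (9.1) is $O(r^{d/2}A^{-K'})$.

Suppose instead that the first condition holds. Points $x$ of the graph above $\operatorname{supp}b_I$ then satisfy

$$|x-P_I|\lesssim a\le r^{-\alpha},\qquad|u\cdot(x-P_I)|\lesssim a^\beta+A/r\lesssim A/r.$$

One of the other two conditions fails, so the bracket in (2.1) is $\gtrsim A^2$ at all these points. Again (9.1) is $O(r^{d/2}A^{-K'})$ for every $K'$. $\square$

### 9.2 Proof of Lemma 3.1

We first show that, for any continuous $R$, any $c\in\mathbb R^n$ and any cube $I$,

$$\int_{\mathbb R^n}\!\int_{\mathbb R}\Big|\int_{I\times\mathbb R}v(x)\,\psi\Big(\frac{x_d-R(x')-t-u\cdot(x'-c)}h\Big)dx\Big|^2dt\,du\le C_\psi h^{d+1}\mu_v(I).\tag{9.2}$$

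Replace $v$ by its restriction to $I\times\mathbb R$. A measure-preserving change of variables removes $R$ and $c$, and by density we may assume $v\in L^1$.

The Fourier transform in $t$ of the inner integral is $h\,\hat\psi(-h\xi_d)\,\hat v(-\xi_du,\xi_d)$. By Plancherel's theorem and the substitution $\xi'=-\xi_du$, the left side of (9.2) equals

$$\int h^2|\hat\psi(h\xi_d)|^2\,|\xi_d|^{-n}\,|\hat v(\xi)|^2\,d\xi.$$

The vanishing moments give $|\hat\psi(\xi_d)|^2\le C_\psi|\xi_d|^n$. As $n+2=d+1$, this proves (9.2).

For (3.2), let $U$ be the window containing $I$. Condition on everything except $(t_U,u_U)$, whose density is $6^{-d}$. Since $\chi_U=1$ on $I$, (9.2) applies.

For (3.3), let $\Delta=|c_I-c_{I'}|_\infty$. If $\Delta\le4a$, combine (3.2) with the Cauchy–Schwarz bound $\langle v,\psi_{I'}\rangle^2\lesssim ha^n\mu_v(I')$.

If $\Delta>4a$, let $Q\supseteq I'$ be the largest dyadic cube whose side $\ell$ is at most $\min(\Delta/4,\rho/2)$. Then $\ell\ge a$ and $\ell\gtrsim\Delta$, with a constant depending on $\rho$. The function $\chi_Q$ vanishes on $I$ and equals $1$ on $I'$.

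Condition on everything except $(t_Q,u_Q)$. This fixes $\langle v,\psi_I\rangle$. The vector $(\ell^\beta t_Q,\ell^{\beta-1}u_Q)$ has density at most $\ell^{-s}$. By (9.2), the conditional expectation of $\langle v,\psi_{I'}\rangle^2$ is at most

$$C_\psi\,\ell^{-s}h^{d+1}\mu_v(I')\le C_\psi\,ha^n(a/\ell)^s\mu_v(I'),$$

because $h^d\le a^{\beta d}=a^{n+s}$. Multiply by $\langle v,\psi_I\rangle^2$, take expectations, and use (3.2). $\square$

### 9.3 Proof of Lemma 4.1

The functions $H_\zeta$ are continuous and uniformly bounded, and they vanish unless $|y_d|\lesssim1+|y'|$.

Let $|y'|\ge1$. If $u$ has density $\omega$, then $u\cdot y'$ has a smooth density whose $d$-th derivative is $O(|y'|^{-d-1})$. Expand this density by Taylor's formula on the support of the translated $\psi$. The vanishing moments remove the polynomial part, and we obtain $|H_\zeta(y)|\lesssim|y'|^{-d-1}$.

Finally, $H(0,y_d)=\int_0^1\psi(z+y_d)\,dz$. If this vanished identically, $\psi$ would be periodic, and hence zero. $\square$

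### 9.4 Proof of Lemma 4.2

*The mean.* We have

$$EX_\Omega=\iint T_\Omega(y,x)K(x,y)\,dx\,dy,\qquad K(x,y)=h^{-1}E[F(x)w(y)].$$

By (4.2) and Cauchy–Schwarz, $EX_\Omega=\tau(\Omega)+o(1)$ will follow from

$$\sup_{y\in[0,1]^d}\ h^{-d}\int\Big|K(x,y)-c_*1_G(y')H\Big(\frac{y-x}h\Big)\Big|^2dx\to0.\tag{9.3}$$

Both terms vanish if $y'\notin G$. So let $y'\in G$, and let $I\subset U$ be the column and window containing $y'$. Averaging over the signs shows that $K(x,y)=0$ for $x'\notin I$. For $x'\in I$ it gives

$$K(x,y)=\frac{g(x)}{2h}\,E\Big[1_{\{0\le x_d-\Gamma(x')<h\zeta_I(x')\}}\ \omega(\nabla\Gamma(c_I))\ \psi\Big(\frac{y_d-\Gamma(y')}h\Big)\Big].$$

Condition on $\Gamma_1$. The integrand vanishes unless $|u_U|_\infty\le2$ and $|t_U|\le2+n\rho+O(h)\le3$. We may therefore integrate $(t_U,u_U)$ over all of $\mathbb R^d$, with the constant density $6^{-d}$.

Substitute $u=\nabla\Gamma(c_I)$ and $z=(x_d-\Gamma(x'))/h$, so that $dt_U\,du_U=h\,dz\,du$. The result is

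$$K(x,y)=c_*\,g(x)\,E\,H_{\zeta_I(x')}\Big(\frac{y'-x'}h,\ \frac{y_d-x_d-e}h\Big),$$

where

$$e=\Gamma_1(y')-\Gamma_1(x')-\nabla\Gamma_1(c_I)\cdot(y'-x'),\qquad|e|\lesssim a^{\min(\beta,2)-1}|y'-x'|.$$

Put $b=(y-x)/h$. For small $h$ we have $|e|\le h|b'|$. Lemma 4.1 then gives $|K(x,y)|\lesssim(1+|b|)^{-d-1}$.

Now let $b$ range over a fixed bounded set. Since $y'$ lies in the core of $I$ and $h/a\to0$, we have $\zeta_I(x')=g(x)=1$ for small $h$. Also $e/h\to0$. Hence $K(x,y)\to c_*H(b)$, uniformly in such $b$ and in $y$. Together with the decay bound, this proves (9.3).

*The variance.* Write

$$X_\Omega=\sum_{U,U'}X_{UU'},\qquad X_{UU'}=h^{-1}\langle T_\Omega F_U,w_{U'}\rangle.$$

The diagonal terms are independent. We have $\|F_U\|^2\lesssim h\rho^n$, and (4.1) gives $\sum_k\mu_{v_k}(U)\lesssim h^{-d}\rho^n$. By the frame bound and (3.4),

$$EX_{UU}^2\lesssim h^{-2}\cdot h\rho^n\cdot\sum_kE\langle v_k^\Omega,w_U\rangle^2\lesssim\rho^{2n}.$$

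None of these constants depends on $\rho$. There are at most $\rho^{-n}$ windows, so the sum of the diagonal terms has variance at most $C_1\rho^n$.

It remains to treat $U\ne U'$. Because $t_U$ is uniform, any given $x$ satisfies $F_U(x)\ne0$ with probability at most $h$. So for every $v\in L^2$,

$$E\langle v,F_U\rangle^2\le E\Big[\|F_U\|^2\int_{\{F_U\ne0\}}v^2\Big]\lesssim h^2\|v\|^2.$$

Apply this to $v=T_\Omega(y,\cdot)$ and integrate in $y$. By (4.2), $E\|T_\Omega F_U\|^2\lesssim h^{2-d}$. Since $w_{U'}$ is independent of $F_U$, (3.4) gives

$$EX_{UU'}^2\lesssim h^{-2}\,h^{d+1}\,h^{2-d}=h.$$

The number of windows does not depend on $h$, so the sum of the off-diagonal terms tends to zero in mean square. All the bounds are uniform over cuts, and the lemma follows. $\square$
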